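# Pointwise doubly robust transfer regression for completely missing covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are absent from a target sample but recorded in a source sample, Zhao and Wang (2026) estimate the target regression coefficients at rate $n^{-1/2}$ if a density ratio model or a pair of imputation models is correct on the whole sample space. Their estimator is efficient if both are correct. We show that both may be wrong. It is enough that one of them is right at each value of the observed variables, with the choice varying between unknown regions. One of two provisos is needed: the nuisance functions have some Hölder continuity, however little, or the regions belong to a class that is not too large. In each case we construct an asymptotically normal estimator that attains the semiparametric efficiency bound. In the second case, the nuisance function that is not modelled on a region needs no smoothness there, and the regions need not be identifiable. For parametric models and a fixed number of regions taken from $e^D$ candidates, the error is uniformly of order $n^{-1/2}+D/n$, which cannot be improved in general. Without either proviso, no rate of convergence is attainable.

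## 1 Introduction

A regression analysis in a large cohort may require a covariate that was measured only in another study. Zhao and Wang (2026) treat this problem under sub-population shift: the conditional law of the missing covariates, given the outcome and the other covariates, is common to both studies. Their main theorem gives $n^{1/2}$-consistency and asymptotic normality if one of two parametric working models is correct. Zhao and Deng (2026) extend the approach to generalised linear regression.

This protection requires the same model to be correct everywhere. Suppose, for instance, that recruitment follows a log-linear law among younger participants but is irregular among older ones, while a linear imputation model is adequate only among the older ones. Each participant is then described correctly by one model. Nevertheless, both models are misspecified, and the doubly robust estimator can be inconsistent.

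Classical double and multiple robustness concern globally correct models (Bang and Robins, 2005; Han, 2014). In factorised likelihoods, the correct model may change from one factor to another (Molina et al., 2017), but the factors are known in advance. The bias of an augmented estimator is the mean of a product of two errors (Rotnitzky et al., 2021), and it is known that this mean can vanish although neither error does (van der Laan and Gruber, 2010). That observation does not say how to fit the models when the regions on which they hold are unknown.

Nonparametric theory replaces correct specification by other global conditions. These include a product of estimation or approximation rates (Chernozhukov et al., 2018; Han and Ding, 2026), smoothness proportional to the dimension (Robins et al., 2008), a Donsker condition (Hirshberg and Wager, 2021), and accurate estimation or approximation of one nuisance function (van der Laan et al., 2024; Gu et al., 2026; Gu, 2026). In the example above, each nuisance function can be arbitrarily rough on part of the space, so neither need be estimable at any given rate. We know of no earlier root-$n$ theory for this situation with unknown regions.

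This paper makes three contributions.

1. We weaken double robustness to a pointwise condition. If the nuisance functions are Hölder continuous of any positive order, this condition permits efficient estimation, with no restriction on the regions (Theorem 1).

2. Without continuity, we give an estimator whose error is controlled uniformly by the complexity of a class of candidate regions (Theorem 2). It is efficient when that complexity is $o(n^{1/2})$ (Theorem 3). The parameters may differ between regions, and the working models may be nonparametric.

3. We show that the dependence on this complexity is optimal in the worst case, and that the pointwise condition alone gives no rate of convergence (Theorem 4).

Section 2 constructs the estimators, Section 3 states their properties, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Problem statement

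Write $V=(Y,Z^\top)^\top\in\mathcal V$, where $Z\in\mathbb R^q$ includes an intercept, and let $X\in\mathbb R^p$. We observe $n$ independent copies of $(X,V)$ from the source law $P_1$ and, independently, $N$ copies of $V$ from the target law $P_0$. The law of $X$ given $V$ is the same in both populations. The dimensions are fixed and $n/(n+N)\to\rho\in(0,1)$. With $W=(X^\top,Z^\top)^\top$, the parameter is
$$
\vartheta_0=(\beta_0^\top,\theta_0^\top)^\top=\Sigma_0^{-1}E_0(WY),\qquad \Sigma_0=E_0(WW^\top). \tag{1}
$$

The nuisance functions are the target-to-source density ratio $w$ of $V$ and the pair $\mu=(\mu_1,\mu_2)$, where $\mu_1=E(X\mid V)$ and $\mu_2=E(XX^\top\mid V)$. The leading working models of Zhao and Wang (2026) are
$$
\omega_\eta(v)=\exp(\eta^\top v),\qquad m_\gamma(v)=(\Gamma v,\ \Omega+\Gamma vv^\top\Gamma^\top),\quad\gamma=(\Gamma,\Omega). \tag{2}
$$
They assume that $w\equiv\omega_\eta$ or $\mu\equiv m_\gamma$. We start from the weaker **pointwise condition**: for some $\eta$ and $\gamma$,
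$$
\min\{|w(v)-\omega_\eta(v)|,\ \|\mu(v)-m_\gamma(v)\|\}=0\quad\text{for almost every }v. \tag{3}
$$

Let $H$ range over the finitely many products $X_aX_b$ and $X_aV_b$. Put $\mu_H=E(H\mid V)$ and $\tau_H=E_0H$, and let $m_H$ be the version of $\mu_H$ implied by an imputation pair $m$. Given estimators $\hat\tau_H$, we form $\hat\vartheta$ by substituting them and the target average of $VV^\top$ into (1). We set $\hat\vartheta=0$ whenever a step of its construction is undefined. For fixed $\omega$ and $m$,
$$
E_0m_H+E_1\{\omega(H-m_H)\}-\tau_H=-E_1\{(w-\omega)(\mu_H-m_H)\}. \tag{4}
$$
Under (3), the right side vanishes at suitable parameter values. Global fitting need not find those values.

**Example.** Let $Z=1$, let $Y$ be uniform on $[-1,1]$ in the source, and let $X=Y+U$. Given $Y$, the variable $U$ equals each of $\pm1$ with probability $s(Y)/2$ and is otherwise zero. Then $\mu_1=y$, $\mu_2=y^2+s(y)$ and
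$$
\beta_0=\frac{\operatorname{Var}_0Y}{\operatorname{Var}_0Y+E_1(ws)}. \tag{5}
$$
Take $(w,s)=(3/2,3/4)$ for $|y|>1/2$ and $(w,s)=(1/2,1/4)$ elsewhere. Condition (3) holds. The global fits converge to $\omega=1$ and $m=(y,y^2+1/2)$. The estimator of Zhao and Wang therefore converges to (5) with $1/2$ in place of $E_1(ws)=5/8$.

Let $\phi=W(Y-W^\top\vartheta_0)$ and $\psi=E(\phi\mid V)$. Our aim is the expansion
$$
\hat\vartheta-\vartheta_0=\Sigma_0^{-1}\Big\{\frac1N\sum_{\rm target}\psi+\frac1n\sum_{\rm source}w(\phi-\psi)\Big\}+o_p(n^{-1/2}). \tag{6}
$$
It implies that $(n+N)^{1/2}(\hat\vartheta-\vartheta_0)$ is asymptotically centred normal with covariance
$$
\Sigma_0^{-1}\Big[\frac{E_0(\psi^{\otimes2})}{1-\rho}+\frac{E_1\{w^2(\phi-\psi)^{\otimes2}\}}{\rho}\Big]\Sigma_0^{-1}. \tag{7}
$$
This is the efficiency bound under sub-population shift (Chen et al., 2008; Zhao and Wang, 2026, Theorem 4).

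### 2.2 A preliminary method for continuous nuisance functions

Suppose in this subsection that the non-constant coordinates of $V$ range over a cube. Split each sample in half, put $\delta_n=1/\log n$, and carry out three steps on the first halves.

1. Partition the cube into equal cells of side of order $\exp(-\sqrt{\log n})$. On each cell, let $\tilde w$ be the ratio of the target and source relative frequencies, and let $\tilde\mu$ be the source average of $(X,XX^\top)$.

2. For a dyadic subcube $Q$, obtain $\hat\gamma_Q$ from the least squares coefficients and residual covariance on $Q$. Let $\hat\eta_Q$ minimise the empirical version of $E_1(1_Qe^{\eta^\top V})-E_0(1_Q\eta^\top V)$. Among the first $n$ pairs $(Q,Q')$ in a fixed enumeration of all pairs, select the first for which
$$
\sup_v\min\{|\tilde w-\omega_{\hat\eta_Q}|,\ \|\tilde\mu-m_{\hat\gamma_{Q'}}\|\}\le\delta_n. \tag{8}
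$$

3. Put $\hat w=\omega_{\hat\eta_Q}$ where this function is within $\delta_n$ of $\tilde w$, and $\hat w=\tilde w$ elsewhere. Define $\hat m$ from $m_{\hat\gamma_{Q'}}$ and $\tilde\mu$ in the same way.

The last step is Hodges' thresholding device, applied at each $v$. Evaluate $E_0\hat m_H+E_1\{\hat w(H-\hat m_H)\}$ empirically on the second halves. Exchange the halves and average the two results to obtain $\hat\tau_H$.

**Theorem 1 (Arbitrary regions).** *Suppose that the source density on the cube is bounded away from zero, $E(\|X\|^4\mid V)$ is bounded, $w>0$ and $\Sigma_0$ is nonsingular. Suppose that $w$ and $\mu$ are Hölder continuous of some unknown order $\alpha>0$. Under (3), the preliminary estimator satisfies (6).*

There is no relation between $\alpha$ and the dimension. However, the method needs continuity, and its selection step gives no uniform guarantee. The next method addresses both points.

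### 2.3 The proposed pointwise doubly robust method

Assume that $w\le L$ for a known constant $L\ge1$. Reserve $\lfloor\sqrt n\rfloor$ observations from each sample for pilot estimators $\tilde w\in[0,L]$ and $\tilde\mu_H$ such that
$$
E\int\{(\tilde w-w)^2+(\tilde\mu_H-\mu_H)^2\}\,dP_1\to0. \tag{9}
$$
This imposes no smoothness. On a sample of size $n'$, nearest-neighbour regression with $k\to\infty$ neighbours, $k/n'\to0$ and random tie-breaking is consistent in mean square for every law with a square-integrable response (Stone, 1977). For $\tilde w$, regress the target indicator on $V$ in an equal mixture of the populations, clip at $L/(1+L)$, and convert to odds.

Next, let $T=\lfloor n+N-(n+N)^{3/4}\rfloor$, and draw independent Bernoulli variables $S_1,\ldots,S_T$ with mean $n/(n+N)$. At step $t$, take the next unused source observation if $S_t=1$ and the next unused target observation otherwise. By Hoeffding's inequality, the probability of exhausting a sample tends to zero, whatever the data law. We may therefore analyse the sequence as independent and identically distributed, with
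$$
\pi_t=\Pr(S_t=1\mid V_t)=\frac1{1+o_t},\qquad o_t=\kappa w(V_t),\qquad\kappa=N/n.
$$

Fix $H$ and a truncation level $B\ge1$. Write $[x]_B$ for $x$ clipped to $[-B,B]$. The estimator is
$$
\hat\tau_H=\frac{\sum_t\{(1-S_t)\hat m_t+S_t\hat o_t([H_t]_B-\hat m_t)\}}{\sum_t(1-S_t)}. \tag{10}
$$
The forecasts $\hat o_t$ and $\hat m_t$ may use the pilots, all of $V_1,\ldots,V_T$, and $(S_u,S_uH_u)$ for $u<t$. Thus (10) is an online one-step estimator, as in Luedtke and van der Laan (2016). Its robustness comes from choosing the two forecasts jointly.

### 2.4 Estimation of nuisance models

We first put both nuisance functions on the scale $[0,1]$. Let $K=\max(1,\kappa L)$, $\lambda=1/\{4(1+K)\}$ and $\mu_t^B=E([H_t]_B\mid V_t)$. Then $\pi_t\ge4\lambda$. Define
$$
g_{1t}=o_t/K,\qquad g_{2t}=(\mu_t^B+B)/(2B).
$$
A forecast $\hat g_t\in[0,1]^2$ gives $\hat o_t=K\hat g_{1t}$ and $\hat m_t=B(2\hat g_{2t}-1)$. Its residuals are
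$$
\zeta_{1t}=\frac{1-S_t}{K}-S_t\hat g_{1t},\qquad
\zeta_{2t}=S_t\Big(\frac{[H_t]_B+B}{2B}-\hat g_{2t}\Big).
$$
Both lie in $[-1,1]$. Given the information available for the forecast, $\zeta_{kt}$ has mean $\pi_te_{kt}$, where $e_{kt}=g_{kt}-\hat g_{kt}$.

The analyst supplies a class $\mathcal W$ of nonnegative working ratios, a class $\mathcal M$ of imputation pairs, and a class $\mathcal A$ of regions with $\mathcal V\in\mathcal A$. These classes may depend on $n$, and we assume the usual measurability conditions. The rescaled models are
$$
\mathcal F_1=\{\min(\kappa\omega/K,1):\omega\in\mathcal W\},\qquad
\mathcal F_2=\{([m_H]_B+B)/(2B):m\in\mathcal M\}.
$$
Rescale the pilots in the same way to obtain $\tilde g_1$ and $\tilde g_2$.

Suppose that $\mathcal A$ cuts out at most $e^D$ subsets of any $T$ points. Let $\mathcal E\ge1$ be a nonincreasing function such that, on any $T$ points and for every $H$, each $\mathcal F_k$ has a $u$-net of size at most $e^{\mathcal E(u)}$ in root-mean-square distance. Choose $\epsilon\in(0,1]$ to make
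$$
\Psi=D+\mathcal E(\epsilon)+T\epsilon^2+\sqrt T\int_0^\epsilon\sqrt{\mathcal E(u)}\,du \tag{11}
$$
small. Put $\epsilon_j=2^{-j}\epsilon$ for $j=0,\ldots,j^*$, where $j^*$ is the first index with $\epsilon_{j^*}\le1/T$. Let $\mathcal N_{kj}\subset[0,1]^T$ be such an $\epsilon_j$-net of $\mathcal F_k$ on $V_1,\ldots,V_T$, and put
$$
\ell_j=D+2\mathcal E(\epsilon_j)+j+4.
$$

We now introduce finitely many fictitious gamblers. Each bets on one residual $\zeta_l$, with a stake $x_t(g)$ that is a continuous function of the forecast $g$. For every subset cut out by some $A\in\mathcal A$, all $k,l\in\{1,2\}$ and both signs, there are two kinds.

* For each $f\in\mathcal N_{k0}\cup\{\tilde g_k\}$, a *base gambler* starts with capital $e^{-\ell_0}$ and stakes $\pm\lambda1_A(V_t)(f_t-g_k)$.
* For each $1\le j\le j^*$ and $(f,f')\in\mathcal N_{kj}\times\mathcal N_{k,j-1}$, a *link gambler* starts with capital $e^{-\ell_j}$ and stakes $\pm\lambda_j1_A(V_t)(f_t-f_t')$, where $\lambda_j=\sqrt{\ell_j/T}/\epsilon_j$.

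The total initial capital is at most $16e^{-4}\sum_{j\ge0}e^{-j}<1$. A gambler's capital evolves by
$$
R_t=R_{t-1}\{1+\zeta_{lt}\tanh x_t(\hat g_t)\}.
$$

Let $b_{lt}(g)$ be the sum of $R_{t-1}\tanh x_t(g)$ over the gamblers who bet on $\zeta_l$, and write $b_t=(b_{1t},b_{2t})^\top$. Choose $\hat g_t$ so that
$$
b_t(\hat g_t)^\top(u-\hat g_t)\le0\quad\text{for all }u\in[0,1]^2. \tag{12}
$$
A solution exists by Brouwer's theorem, applied to the projection of $g+b_t(g)$ onto the square. We take the lexicographically smallest one.

Condition (12) prevents the total capital from growing in expectation. Consider the gamblers whose function $f$ describes one nuisance correctly on $A$. One of them profits if the forecast differs from $f$ there. Another profits if that difference is correlated with the error in the *other* nuisance. Controlling both bounds the contribution of $A$ to the bias, without deciding which gamblers are right.

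The device (12) is defensive forecasting (Vovk et al., 2005). Experts that act only on a region come from Freund et al. (1997), and chaining in online regression from Rakhlin and Sridharan (2014) and Gaillard and Gerchinovitz (2015). Kim et al. (2022) calibrate a regression against candidate density ratios. Our construction couples the two forecasts, region by region, through stakes on one residual that depend on the other forecast.

### 2.5 Comparison with the globally doubly robust method

Table 1 compares the three estimators for the models (2). Its last column refers to Corollary 1(a) below.

**Table 1.** Conditions and conclusions.

| | Zhao and Wang (2026) | Preliminary method | Proposed method |
|---|---|---|---|
| Correct specification | One model everywhere | One model at each point | One model on each region |
| Regions | Whole space | Unknown and arbitrary | Unknown, from a VC class |
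| Unmodelled nuisance | No smoothness | Any Hölder order | No smoothness |
| Efficiency | If both models are correct | Under the same conditions | Under the same conditions |

## 3 Theoretical properties

The following assumptions concern the proposed estimator (10). The quantities $B$, $J$, $\Psi$ and $\Delta$ may depend on $n$.

**Assumption 1 (Regularity conditions).** We have $w\le L$ and $E_1(\|X\|^4+\|V\|^4)<\infty$, and $\Sigma_0$ is nonsingular.

**Assumption 2 (Local specification).** There are disjoint sets $A_1,\ldots,A_J\in\mathcal A$, with $J\ge1$. Each is assigned either a function $\omega_j\in\mathcal W$ or a pair $m_j\in\mathcal M$. Put $\Delta_j=E_1(1_{A_j}|w-\omega_j|)$ in the first case and $\Delta_j=\max_HE_1(1_{A_j}|\mu_H-m_{j,H}|)$ in the second. Then
$$
P_1\Big(V\notin\bigcup_jA_j\Big)+\sum_{j=1}^J\Delta_j\le\Delta.
$$

**Assumption 3 (Complexity and truncation).**
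$$
B(J\Psi/n+\Delta)+\max_HE_1(|H|-B)_+=o(n^{-1/2}).
$$

The estimator does not use $J$, the sets $A_j$, their assignments or $\Delta$. Ordinary double robustness is the case $J=1$, $A_1=\mathcal V$ and $\Delta=0$. Condition (3) gives $J=2$ and $\Delta=0$ when a set separating the two alternatives belongs to $\mathcal A$, together with its complement. No jump or margin at the boundaries is assumed.

We first give a uniform rate.

**Theorem 2.** *Fix $B$, $L$ and $c_0>0$, and suppose that $r_n=n^{-1/2}+J\Psi/n+\Delta\to0$. Then*
$$
\|\hat\vartheta-\vartheta_0\|=O_p(r_n),
$$
*uniformly over all laws that satisfy Assumptions 1–2, $\max(\|X\|^2,\|V\|^2)\le B$ and $\lambda_{\min}(\Sigma_0)\ge c_0$.*

The main result allows unbounded variables.

**Theorem 3 (Efficiency under local specification).** *At every law satisfying Assumptions 1–3, the proposed estimator has the expansion (6). It is therefore asymptotically normal and attains the bound (7). A consistent estimator of (7) is obtained by substituting the pilots, $\hat\vartheta$ and the estimate of $\Sigma_0$, and averaging over the observations not reserved for the pilots.*

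The following cases make Assumption 3 explicit.

**Corollary 1.** *Under Assumption 1, the conclusions of Theorem 3 hold in each case below, for suitable tuning.*

*(a) The models are (2), $\mathcal A$ is a fixed VC class, $J$ is fixed and $\Delta=0$. The variables $X$ and $V$ have source moments of some order greater than four.*

*(b) The variables are bounded, the models are (2), $\mathcal A$ is a fixed VC class, $J=o(\sqrt n/\log n)$ and $\Delta=o(n^{-1/2})$.*

*(c) The variables are bounded, $\mathcal A$ is a fixed VC class, $J$ is fixed and $\Delta=0$. The models have a fixed entropy bound with $\int_0^1\sqrt{\mathcal E(u)}\,du<\infty$.*

Boxes, ellipsoids and polytopes with a bounded number of faces are all VC classes.

Part (a) also covers the general smooth imputation models of Zhao and Wang (2026). Restrict their parameter to a grid of mesh $n^{-2}$ with coordinates in $[-n,n]$. The grid has logarithmic size $O(\log n)$, and their derivative conditions give $\Delta=O(n^{-2})$, so Assumption 3 still holds. Thus Theorem 3 applies under their assumptions once a value of their overlap constant is supplied. Their requirement that one model be correct everywhere is removed, as is the requirement that both be correct for efficiency.

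The last result shows that the side conditions cannot be discarded. It uses the models (2) with $p=q=1$.

**Theorem 4 (Limits of pointwise double robustness).**

*(a) There is $c>0$, depending only on $\rho$, with the following property. For all large $n$ and every $D\ge4$, there is a class $\mathcal A$ of at most $e^D$ sets such that every estimator satisfies*
$$
\sup_P\Pr\big[|\hat\beta-\beta_0|\ge c\{n^{-1/2}+\min(D/n,1)\}\big]\ge1/4.
$$
*The supremum is over the laws in Theorem 2 with $J=2$, $\Delta=0$, $B=4$, $L=2$ and $c_0=1/12$.*

*(b) Let $\varrho_n\to0$ be any positive sequence. For every sequence of estimators, there is a fixed law satisfying (3), with bounded variables and $w\le2$, at which $(\hat\beta-\beta_0)/\varrho_n$ is not bounded in probability.*

For the models (2) we can take $\Psi=O(D+\log n)$. Theorems 2 and 4(a) therefore give the exact rate $n^{-1/2}+D/n$ for the hardest class of $e^D$ regions, when $D=o(n)$. Uniform root-$n$ estimation is possible for all such classes exactly when $D=O(\sqrt n)$.

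## 4 Conclusion and discussion

The model that protects a doubly robust estimator can change across the sample space in an unknown way, with no loss of first-order efficiency. Either a little continuity or a restriction on the regions is sufficient, and some condition beyond (3) is necessary.

The results have several limits. The normal approximations hold at each fixed law; only the rate in Theorem 2 is uniform. The lower bound concerns a worst-case class of regions, and particular classes may allow faster rates. The proposed method needs a known bound on $w$. For the models (2) and a VC class, it uses polynomially many gamblers, but the exponent grows with the dimension, and we have not studied its numerical performance.

## Appendix: Technical proofs

To prove (6), it suffices to show for every $H$ that
$$
\hat\tau_H=\frac1N\sum_{\rm target}\mu_H+\frac1n\sum_{\rm source}w(H-\mu_H)+o_p(n^{-1/2}). \tag{A1}
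$$
Indeed, let $\hat\Sigma$ and $\hat b$ be the resulting estimates of $\Sigma_0$ and $E_0(WY)$. Then $\hat\Sigma\to\Sigma_0$ in probability and $\hat\vartheta-\vartheta_0=\hat\Sigma^{-1}(\hat b-\hat\Sigma\vartheta_0)$. By linearity, $\hat b-\hat\Sigma\vartheta_0$ equals the expression in braces in (6), up to $o_p(n^{-1/2})$.

### A1.1 Proof of Theorem 1

There are $n^{o(1)}$ histogram cells, each of source probability at least $n^{-o(1)}$. By Chebyshev's inequality and a union bound, all cell estimates are within $O_p(n^{-1/3})$ of their population versions. Those versions are averages of $w$ and $\mu$ over the cells. Hölder continuity now gives
$$
\sup_v(|\tilde w-w|+\|\tilde\mu-\mu\|)=o_p(\delta_n). \tag{A2}
$$

Fix a dyadic cube $Q$. The estimator $\hat\gamma_Q$ is a smooth function of sample moments, so $\hat\gamma_Q=\bar\gamma_Q+O_p(n^{-1/2})$ for some $\bar\gamma_Q$. The population criterion for $\eta$ has a positive definite Hessian. It is coercive because $E_0(V\mid V\in Q)$ is interior to $Q$. It thus has a unique minimiser $\bar\eta_Q$, and convexity and a Taylor expansion give $\hat\eta_Q=\bar\eta_Q+O_p(n^{-1/2})$. If $w=\omega_\eta$ on $Q$, then $\bar\eta_Q=\eta$. If $\mu=m_\gamma$ on $Q$, then $\bar\gamma_Q=\gamma$.

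Call $(Q,Q')$ *good* if $(\bar\eta_Q,\bar\gamma_{Q'})$ satisfies (3). By continuity, (3) holds almost everywhere only if it holds everywhere. We claim that a good pair exists. If one model holds globally, every pair is good. Otherwise, take $\eta,\gamma$ as in (3). The nonempty relatively open set $\{\mu\ne m_\gamma\}$ contains a dyadic cube $Q$, and $w=\omega_\eta$ on $Q$. Likewise, $\{w\ne\omega_\eta\}$ contains a dyadic cube $Q'$ on which $\mu=m_\gamma$. This pair is good.

By (A2), the left side of (8) is $o_p(\delta_n)$ for the first good pair. For each of the finitely many earlier pairs it has a positive limit. The first good pair is therefore selected with probability tending to one.

With probability tending to one, Step 3 then retains the parametric fit wherever its limit equals the true function, and both final errors are at most $2\delta_n$ everywhere. At each point, one of the two errors is thus a parametric estimation error. Hence
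$$
\sup_v|\hat w-w|\,\|\hat m-\mu\|=O_p(n^{-1/2}\delta_n).
$$
Condition on the training halves. The evaluation average differs from its version with the true nuisance functions by a variable with mean $o_p(n^{-1/2})$, by (4), and variance $o_p(1/n)$. Averaging over the two splits gives (A1). ∎

### A1.2 The bias on one region

In this subsection, expectations are conditional on the pilots and on $V_1,\ldots,V_T$. Functions and indicators are identified with their vectors of values, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^T$. From here on, $C$ depends only on $L$ and $\rho$, for all large $n$.

**Lemma A1.** *Suppose a gambler starts with capital $e^{-\ell}$ and bets on $\zeta_l$ with realised stakes $x_t$. Then*
$$
G=\sum_t(x_t\pi_te_{lt}-x_t^2)\quad\text{satisfies}\quad EG_+\le\ell+2.
$$

*Proof.* The conditional mean of the change in total capital at step $t$ is $\pi_tb_t(\hat g_t)^\top(g_t-\hat g_t)$. It is nonpositive by (12). All capitals are positive, so each gambler has $ER_T\le1$.

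For $|\zeta|\le1$, convexity gives
$$
e^{x\zeta}\le(1+\zeta\tanh x)\cosh x\le(1+\zeta\tanh x)e^{x^2/2}.
$$
Therefore $\exp\{\sum_t(x_t\zeta_{lt}-x_t^2/2)\}\le e^\ell R_T$. The stakes are predictable, so Hoeffding's lemma shows that
$$
R'=\exp\sum_t\{-x_t(\zeta_{lt}-\pi_te_{lt})-x_t^2/2\}
$$
has mean at most one. Since $e^G\le e^\ell R_TR'$, the Cauchy–Schwarz inequality gives $Ee^{G/2}\le e^{\ell/2}$. By Jensen's inequality, $EG_+\le2\log(1+e^{\ell/2})\le\ell+2$. ∎

**Lemma A2.** *Let $A\in\mathcal A$, $k\in\{1,2\}$, $l=3-k$ and $f\in\mathcal N_{k0}\cup\{\tilde g_k\}$. Put $d=1_A(f-\hat g_k)$ and $a=1_A(g_k-f)$. Then*
$$
E\|d\|^2+E\Big|\sum_t\pi_td_te_{lt}\Big|\le C(\|a\|^2+\Psi).
$$

*Proof.* Consider the gambler who stakes $\lambda d_t$ on $\zeta_k$. We have $d_te_{kt}=d_t(d_t+a_t)\ge(d_t^2-a_t^2)/2$ and $4\lambda\le\pi_t\le1$. For this gambler, therefore,
$$
G\ge\lambda^2\|d\|^2-\lambda\|a\|^2/2.
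$$
Lemma A1 gives $E\|d\|^2\le\|a\|^2/(2\lambda)+(\ell_0+2)/\lambda^2$.

Now apply Lemma A1 to the two gamblers who stake $\pm\lambda d_t$ on $\zeta_l$. This gives
$$
E\Big|\sum_t\pi_td_te_{lt}\Big|\le\lambda E\|d\|^2+2(\ell_0+2)/\lambda.
$$
The result follows because $\Psi\ge1$ and $\ell_0\le6\Psi$. ∎

**Lemma A3.** *For every $A\in\mathcal A$, $k\in\{1,2\}$ and $f\in\mathcal F_k$,*
$$
E\Big|\sum_{t:V_t\in A}\pi_te_{1t}e_{2t}\Big|\le C\Big(\Psi+\sum_{t:V_t\in A}|g_{kt}-f_t|\Big).
$$

*Proof.* Let $f^j\in\mathcal N_{kj}$ be nearest to $f$, and let $l=3-k$. Decompose
$$
e_k=(f^0-\hat g_k)+\sum_{j=1}^{j^*}(f^j-f^{j-1})+(f-f^{j^*})+(g_k-f).
$$
Multiply by $\pi e_l$ and sum over the points in $A$.

For the first term, use Lemma A2 together with
$$
\|1_A(g_k-f^0)\|^2\le2\sum_{t:V_t\in A}|g_{kt}-f_t|+2T\epsilon^2.
$$
Since $|e_{lt}|\le1$, the third term contributes at most $T\epsilon_{j^*}\le1$. The fourth contributes at most $\sum_{t:V_t\in A}|g_{kt}-f_t|$.

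It remains to treat the links $h^j=1_A(f^j-f^{j-1})$, for which $\|h^j\|\le3\epsilon_j\sqrt T$. Lemma A1, applied to the two link gamblers, gives
$$
E\Big|\sum_t\pi_th^j_te_{lt}\Big|\le\lambda_j\|h^j\|^2+\frac{2(\ell_j+2)}{\lambda_j}\le12\epsilon_j\sqrt{T\ell_j}.
$$
As $\mathcal E$ is nonincreasing, the sum of these bounds is at most
$$
C\Big\{\epsilon\sqrt{T(D+1)}+\sqrt T\int_0^\epsilon\sqrt{\mathcal E(u)}\,du\Big\}\le C\Psi.\qquad ∎
$$

### A1.3 Proofs of Theorems 2 and 3

Fix $H$. Expectations are now unconditional. Let $\hat\Lambda$ be the numerator of (10), and put
$$
\Lambda^B=\sum_t\{(1-S_t)\mu_t^B+S_to_t([H_t]_B-\mu_t^B)\}.
$$
Define $\Lambda$ in the same way without truncation. Then $\hat\Lambda-\Lambda^B=\sum_t\xi_t$, where
$$
\xi_t=(1-S_t-S_t\hat o_t)(\hat m_t-\mu_t^B)+S_t(\hat o_t-o_t)([H_t]_B-\mu_t^B).
$$
Given the information available for forecast $t$, the mean of $\xi_t$ is
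$$
\bar\xi_t=-2BK\pi_te_{1t}e_{2t}.
$$

*Bias.* Put $\chi(V)=E\{(|H|-B)_+\mid V\}$. Apply Lemma A3 to each set in Assumption 2, taking $f$ to be the rescaled function assigned to it. On a set assigned a ratio, $|g_1-f|\le|w-\omega_j|$. On a set assigned an imputation pair,
$$
|g_2-f|\le(\chi+|\mu_H-m_{j,H}|)/(2B).
$$
Outside the sets, use $|\pi_te_{1t}e_{2t}|\le1$. The law of $V_t$ is bounded by $L$ times its source law. It follows that
$$
E\Big|\sum_t\bar\xi_t\Big|\le C\{BJ\Psi+BT\Delta+TE_1(|H|-B)_+\}. \tag{A3}
$$

*Proof of Theorem 2.* Here $|H|\le B$, so $\Lambda^B=\Lambda$. The martingale $\sum_t(\xi_t-\bar\xi_t)$ has bounded increments and hence variance $O(T)$. The variable $\Lambda-\tau_H\sum_t(1-S_t)$ is a sum of bounded, independent, centred terms. Also $\sum_t(1-S_t)/N\to1$ in probability. Together with (A3), these facts give $\hat\tau_H-\tau_H=O_p(r_n)$ uniformly. The target average of $VV^\top$ has error $O_p(n^{-1/2})$ uniformly. Since $r_n\to0$ and $\lambda_{\min}(\Sigma_0)\ge c_0$, the theorem follows. ∎

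*Proof of Theorem 3.* By Assumption 3, the bound (A3) is $o(\sqrt n)$. The same assumption and dominated convergence give $E_1(|H|-B)_+^2\to0$. The sum $\Lambda^B-\Lambda$ of independent terms therefore has mean $o(\sqrt n)$ and variance $o(n)$.

Apply Lemma A2 with $A=\mathcal V$ and $f=\tilde g_k$. This yields
$$
E\|e_k\|^2\le C(E\|g_k-\tilde g_k\|^2+\Psi).
$$
We have $B^2\Psi\le(B\Psi)^2=o(n)$ and $2B|g_2-\tilde g_2|\le|\tilde\mu_H-\mu_H|+\chi$. Thus (9) implies
$$
E\sum_t\{(\hat o_t-o_t)^2+(\hat m_t-\mu_t^B)^2\}=o(n). \tag{A4}
$$

Let $\sigma^2(V)=E(H^2\mid V)$. Since $\hat o_t,o_t\in[0,K]$, for every $u>0$,
$$
E\sum_t\xi_t^2\le CE\sum_t(\hat m_t-\mu_t^B)^2+CuE\sum_t(\hat o_t-o_t)^2+CTE_1(\sigma^21_{\{\sigma^2>u\}}).
$$
Use (A4) and then let $u\to\infty$. This shows that the martingale $\sum_t(\xi_t-\bar\xi_t)$ has variance $o(n)$. Consequently $\hat\Lambda-\Lambda=o_p(\sqrt n)$, and
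$$
\hat\tau_H-\tau_H=\frac1N\sum_{t:S_t=0}(\mu_H-\tau_H)+\frac1n\sum_{t:S_t=1}w(H-\mu_H)+o_p(n^{-1/2}).
$$
The omitted observations number $O(n^{3/4})$, and their indices are independent of the data. Restoring their centred terms changes the right side by $o_p(n^{-1/2})$. This proves (A1), and hence (6).

For the covariance estimator, note that $\phi$ is linear in the variables $H$ and $VV^\top$, with coefficients affine in $\vartheta_0$. By (9), consistency of $\hat\vartheta$ and Markov's inequality, the estimates of $\phi$ and $\psi$ converge in empirical mean square. Boundedness of $\tilde w$ and dominated convergence give the same conclusion for $w(\phi-\psi)$. The law of large numbers completes the proof. ∎

### A1.4 Proof of Corollary 1

Sauer's lemma gives $D=O(\log n)$ for a fixed VC class. For the models (2), each $\mathcal F_k$ is a monotone transform of a subset of a finite-dimensional linear space. It is therefore a VC-subgraph class bounded by one, with index independent of $n$. Such a class admits $\mathcal E(u)=O\{\log(e/u)\}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18). Taking $\epsilon=1/T$ gives $\Psi=O(\log n)$.

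For (a), take $B=\sqrt n/\log^2n$ for large $n$. Then $BJ\Psi=o(\sqrt n)$. Moreover, $E_1|H|^{2+\delta}<\infty$ for some $\delta>0$, so
$$
E_1(|H|-B)_+=O(B^{-1-\delta})=o(n^{-1/2}).
$$
For (b), take $B$ to be a constant bound on all $|H|$.

For (c), take the same constant $B$. Monotonicity and integrability of $\sqrt{\mathcal E}$ imply $u^2\mathcal E(u)\to0$ as $u\to0$. Take $\epsilon=c_TT^{-1/4}$ with $c_T\to0$ sufficiently slowly. Every term of (11) is then $o(\sqrt T)$. ∎

### A1.5 Proof of Theorem 4

We use the family in the Example of Section 2.1. Write $Y=\sum_{j\ge1}2^{-j}u_j(Y)$, where the binary digits $u_j\in\{-1,1\}$ are independent and uniform under $P_1$. All laws below have $w\le2$ and $1/4\le s\le3/4$. Hence $\det\Sigma_0\ge1/4$, $\operatorname{tr}\Sigma_0\le3$ and $\lambda_{\min}(\Sigma_0)\ge1/12$. The mixture arguments follow a standard pattern; see Cai and Guo (2017) for part (a), and Ritov and Bickel (1990) and Robins and Ritov (1997) for part (b).

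*Part (a).* Let $k=\lfloor e^D/3\rfloor$, so that $k\ge16$ and $\log k\ge D/2$. Let $\mathcal A$ consist of $\mathcal V$ and the sets $\{u_j=\pm1\}$ for $2\le j\le k+1$. Put
$$
a^2=\min\Big\{\frac14,\frac{\log k}{2(n+N)}\Big\}.
$$
For each such $j$ and each $\iota=\pm1$, take
$$
w=1+au_j,\qquad s=(1+\iota au_j)/2.
$$
The ratio model is correct on $\{u_j=1\}$, and the imputation model is correct on its complement.

We have $\operatorname{Var}_0Y=1/3-a^24^{-j}$ and $E_1(ws)=(1+\iota a^2)/2$. By (5), $\beta_0\ge2/5$ when $\iota=-1$, whereas
$$
\beta_0\le\frac2{5+3a^2}\le\frac25-\frac{a^2}5\quad\text{when }\iota=1.
$$

Relative to the law with $a=0$, a source observation has likelihood ratio $1+\iota au_j(2U^2-1)$, and a target observation has likelihood ratio $1+au_j$. For fixed $\iota$, the full-data likelihood ratios therefore have inner product one for distinct indices, and $(1+a^2)^{n+N}$ for equal indices. The uniform mixture over $j$ thus has chi-squared divergence at most $e^{a^2(n+N)}/k\le k^{-1/2}$ from the law with $a=0$.

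The two mixtures are consequently within total variation $k^{-1/4}\le1/2$ of each other. Every test between them has average error at least $1/4$. Every estimator therefore has error at least $a^2/10$, with probability at least $1/4$, at one of these laws. Here $a^2$ is at least a constant multiple of $\min(D/n,1)$.

Next take $w=1$, and compare $s=1/2$ with $s=1/2+1/(4\sqrt n)$. The chi-squared divergence is at most $e^{1/4}-1<1$, and the values of $\beta_0=1/(1+3s)$ differ by order $n^{-1/2}$. The larger of the two lower bounds proves (a).

*Part (b).* We may assume that $\varrho_n\ge n^{-1/2}$. The target sample variance estimates $\operatorname{Var}_0Y$ at rate $n^{-1/2}$. Inverting (5) thus turns $\hat\beta$ into an estimator $\hat\tau$ of $\tau=E_1(ws)$, which has rate $\varrho_n$ wherever $\hat\beta$ does.

Choose increasing source sizes $n_j$, with corresponding target sizes $N_j$, such that $\varrho_{n_j}\le4^{-j}$. For each $j\ge1$, reserve $k_j=9^{n_j+N_j}$ blocks of $j+1$ binary digits, with all blocks disjoint. For a block $b$ of level $j$, put
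$$
\varphi_b=\frac{1\{\text{the digits in }b\text{ are not all }1\}}{1-2^{-j-1}}.
$$
Independently for each $j$, draw a uniform block $b_j$ of that level and a fair bit $\iota_j\in\{0,1\}$. Set
$$
w=\prod_{j:\iota_j=1}\varphi_{b_j},\qquad s=(1+w)/4.
$$
Then $w=1_A/P_1(A)$ for a set $A$ with
$$
P_1(A)=\prod_{j:\iota_j=1}(1-2^{-j-1})\ge1/2.
$$
The function $w$ is constant on $A$ and $s$ is constant off $A$, so (3) holds. Moreover, $\tau=\{1+1/P_1(A)\}/4$. It does not depend on the chosen blocks, and changing $\iota_j$ changes it by at least $2^{-j-3}$.

Condition on the draws at all levels other than $j$. Relative to $\iota_j=0$, the likelihood ratio of one observation under $\iota_j=1$ and $b_j=b$ has the form $1+(\varphi_b-1)\xi$. Under the reference law, $\xi$ is independent of the level-$j$ digits, and it does not depend on $b$. These ratios are at most three, and ratios for distinct blocks have inner product one. At sample sizes $(n_j,N_j)$, the mixture over $b$ therefore has chi-squared divergence at most $9^{n_j+N_j}/k_j=1$ from the reference law. Its total variation distance is at most $1/2$.

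It follows that the probability
$$
p_j=\Pr(|\hat\tau-\tau|\ge2^{-j-4}),
$$
computed at sample sizes $(n_j,N_j)$, has prior mean at least $1/4$. By the reverse Fatou lemma, $\limsup_jp_j\ge1/4$ for some fixed realisation of the draws. Since $2^{-j-4}/\varrho_{n_j}\to\infty$, the estimator does not have rate $\varrho_n$ at that law. ∎
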